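\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathbf{X}}

\title{Identifiability of Poisson graphical models from a single count,\\ at every parameter value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by structure learning algorithms that fit Poisson regressions to small subsets of a count vector, we ask how much of a Poisson graphical model is lost by marginalization. We consider Besag's model on a finite graph, whose interactions are necessarily non-positive. We prove that the law of the total count determines the graph and all the parameters, up to relabelling and to the merging of twin nodes. On a connected graph, so does the law of any one node. No parameter value is excluded, and the laws in question are even linearly independent. The proof rests on the theory of unit equations. We deduce the exact rank of the Fisher information carried by one count, a pointwise consistent estimator of the network, the identifiability of finite mixtures, and the faithfulness of every Poisson graphical model. For non-positive interactions, the result on the total count survives truncation at a point that is large enough in terms of the number of nodes. Counterexamples are given for two limiting or deformed versions of the model.
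\end{abstract}

\noindent\textbf{Keywords:} Graphical models, Count data, Hidden variables, Identifiability, Faithfulness, Unit equations.

\section{Introduction}

Networks of counts are seldom examined whole. Some genes go unmeasured, many are filtered out before the analysis, and the learning algorithm itself may look at only a few variables at a time. It is therefore important to know what a margin of a graphical model retains of the network behind it.

The basic model for counts is the auto-Poisson scheme of \citet{besag}, now known as the Poisson graphical model \citep{yang15,inouye}. \citet{allen} estimate its graph by penalized node-wise regressions. \citet{nguyen} replace the penalty by Wald tests, run along the lines of the PC algorithm. Their procedure, PC-LPGM, posits a Poisson or truncated Poisson regression inside \emph{every} subset of the variables, and its guarantees assume faithfulness. However, the Poisson family is not closed under marginalization: a node whose neighbours are not all in the subset is overdispersed. This raises a question. How much does the departure from the Poisson law remember of the nodes that were left out?

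Several answers are available for other models with hidden nodes. \citet{choi} recover latent trees whose hidden nodes have at least three neighbours; \citet{allman} obtain generic identifiability from three conditionally independent blocks of observations; \citet{stanghellini} treat undirected models with one hidden binary node; \citet{chandrasekaran} treat Gaussian models with a few hidden nodes of diffuse effect; and \citet{bresler} and \citet{goel} learn ferromagnetic models with latent variables. All these works draw their information from the dependence among several observed variables. In their finite-state and Gaussian settings this is unavoidable, since one variable has only a bounded number of free parameters.

In this paper, we show that a Poisson graphical model forgets essentially nothing. If the graph is connected, the law of one node determines how many other nodes there are, how they are joined, and every parameter. The law of the total count, which singles out no node at all, does the same on any finite graph. Apart from labels, the only ambiguity is the obvious one: two non-adjacent nodes with identical interactions, which enter the observation in the same way, act as one. There is no condition of sparsity, incoherence or genericity. In particular, the result covers models with all intercepts equal and all non-zero interactions equal, where ties are most abundant. To our knowledge, no such statement was known for Poisson graphical models.

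What we prove is stronger than identifiability: the laws of these counts, over all essentially different models, are linearly independent (Theorem~\ref{main}). Conditioning a Poisson graphical model, or differentiating it in a parameter, produces further models of the same kind, so linear independence has several consequences. It gives an exact formula for the rank of the Fisher information in one count. It also shows that every Poisson graphical model is faithful to its graph. Faithfulness is known to be typical in many families \citep{boeken}, and to hold under total positivity \citep{fallat}; here it holds at all parameter values, on all graphs.

These are statements about what the distribution contains, and they do not make distant nodes cheap to learn. We give a consistent estimator, and also show that, when the layers of the graph have bounded total rate, the sample size needed grows exponentially with the distance from the observed node.

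Section~\ref{review} recalls the model, and Section~\ref{peeling} describes the procedure on which the proof is built. Identifiability is established in Section~\ref{guarantees}. Section~\ref{learning} turns to estimation, and Section~\ref{choice} to the truncated model and to other specifications. Section~\ref{conclusions} concludes. The supporting lemmas are proved in Appendix~\ref{proofs}.

\section{A short review of Poisson graphical models and their margins}\label{review}

Let $\X=(X_s)_{s\in V}$ be a vector with entries in $\N=\{0,1,\ldots\}$, indexed by the nodes of a finite graph $G=(V,E)$. Suppose that each $X_s$, given the others, is Poisson with mean $\exp\{\theta_s+\sum_{t\ne s}\theta_{st}x_t\}$, where $\theta_{st}=\theta_{ts}$. A joint law with these conditionals exists exactly when all $\theta_{st}\le0$ \citep{besag}. We call $\lambda_s=e^{\theta_s}$ the \emph{rate} of $s$ and $b_{st}=-\theta_{st}\ge 0$ the \emph{weight} of the pair, and we put $b_{ss}=0$. Thus $(s,t)\in E$ if and only if $b_{st}>0$. All weights are finite.

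For $U\subset V$, $x\in\N^U$ and $s\notin U$, write
\begin{equation}\label{weights}
w_U(x)=\prod_{v\in U}\frac{\lambda_v^{x_v}}{x_v!}\,\exp\Big\{-\sum_{\{u,v\}\subset U}b_{uv}x_ux_v\Big\},
\qquad
\xi_s(x)=\lambda_s\exp\Big\{-\sum_{v\in U}b_{sv}x_v\Big\}.
\end{equation}
The joint law is $\PP(x)=w_V(x)/Z$, where $1\le Z\le\exp\{\sum_s\lambda_s\}$. The truncated model of \citet{yang13} and \citet{nguyen} restricts $w_V$ to $\{0,\ldots,R\}^V$, and then admits interactions of either sign. Truncation is absent except in Section~\ref{trunc}.

The family is closed under conditioning: given $\X_C=x_C$, the remaining counts follow the model on $V\setminus C$ with the same weights and with rates $\xi_s(x_C)$. Marginalization behaves differently. If $s\in K$ has a neighbour outside $K$, then $X_s$ given $\X_{K\setminus\{s\}}$ is a non-degenerate mixture of Poisson laws. To treat single nodes and totals together, we use the following language.

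\begin{definition}
A \emph{marked model} $\M$ is a Poisson graphical model together with marks $a_s\ge0$, $s\in V$, and an offset $a_0\in\R$. Its \emph{summary} is
\[
S=a_0+\sum_{s\in V}a_sX_s .
\]
Two marked models are \emph{isomorphic} if they have the same offset and some bijection between their nodes preserves rates, weights and marks.
\end{definition}

The total count has $a_0=0$ and all marks equal to one. The single node $X_t$ has $a_0=0$, $a_t=1$ and all other marks equal to zero.

\begin{definition}
Distinct nodes $s,t$ are \emph{twins} if $a_s=a_t$ and $b_{sv}=b_{tv}$ for all $v\in V$. In particular, twins are not adjacent.
\end{definition}

Two operations leave the law of $S$ unchanged. One is the deletion of a connected component on which all marks vanish. The other is the replacement of a class of twins by one node whose rate is the sum of their rates; this is the multinomial theorem. Performing both as far as possible gives the \emph{reduced form} of $\M$.

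\section{The peeling procedure}\label{peeling}

Our argument removes nodes from a model a few at a time, and records the conditional means of the removed nodes as though they had been observed. The idea is simplest for $S=X_t$. The law of a Poisson mixture determines its mixing law \citep{teicher}, so the law of $X_t$ gives that of its conditional mean, and hence that of a linear form in the neighbours of $t$. The difficulty is to continue. A linear form confuses different configurations, its terms may interact, and a sum of independent Poisson counts reveals only the sum of their means.

A \emph{term} $\tau$ of depth $h$ is a marked model with an ordered list $u_1,\ldots,u_h$ of distinct nodes, said to be removed. Let $U_\tau$ be the set of remaining nodes. For $x\in\N^{U_\tau}$, define
\[
L_\tau(x)=\Big(a_0+\sum_{v\in U_\tau}a_vx_v,\ -\log\xi_{u_1}(x),\ \ldots,\ -\log\xi_{u_h}(x)\Big)\in\R^{1+h}.
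\]
This map is affine:
\[
L_\tau(x)=L_\tau(0)+\sum_{v\in U_\tau}x_v\gamma_\tau(v),\qquad \gamma_\tau(v)=(a_v,b_{u_1v},\ldots,b_{u_hv}).
\]
We call the non-negative vector $\gamma_\tau(v)$ the \emph{column} of $v$. For $y\in\R^{1+h}$, put
\[
m_\tau(y)=\sum_{x:\,L_\tau(x)=y}w_{U_\tau}(x).
\]
At depth zero, $m_\tau(y)=Z\,\PP(S=y)$.

Let $\T$ be a finite family of terms of the same depth, in which some column is non-zero. Recall that a set of nodes is \emph{independent} if it contains no edge. One \emph{peeling step} turns $\T$ into a family $\T'$ as follows.

\begin{enumerate}
\item Choose a linear functional $\varphi$ on $\R^{1+h}$, with positive coefficients, that takes distinct values on the distinct columns occurring in $\T$. Let $\ell$ be the column that maximizes it, and scale $\varphi$ so that $\varphi(\ell)=1$.
\item For $\tau\in\T$, let $T_\tau=\{v\in U_\tau:\gamma_\tau(v)=\ell\}$. Let $m\ge1$ be the largest size of an independent subset of any $T_\tau$.
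\item Let $\T'$ consist of all terms obtained by appending to the list of some $\tau\in\T$ an independent $m$-subset of $T_\tau$, in any order.
\end{enumerate}

The family $\T'$ is non-empty and has depth $h+m$. Terms of $\T$ with no independent $m$-subset in $T_\tau$ are discarded. The bookkeeping recalls the individualization of vertices in graph isomorphism testing \citep{mckay}. What has to be proved is that a linear relation among the functions $m_\tau$ is inherited at each step.

\section{Identifiability guarantees}\label{guarantees}

We first show that a peeling step preserves linear relations outside the zero set of a polynomial, and then run the procedure to its end. One deep external result is used, the finiteness theorem for unit equations, in the following form.

\begin{theorem}[\citealp{ess}, Theorem 1.1]\label{unit}
Let $\Gamma$ be a finitely generated multiplicative group of non-zero complex numbers, and let $\alpha_1,\ldots,\alpha_n$ be non-zero. The equation $\alpha_1z_1+\cdots+\alpha_nz_n=1$ has only finitely many solutions in $\Gamma^n$ for which no non-empty subsum of the left-hand side vanishes.
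\end{theorem}

\subsection{Assumptions}

\begin{assumption}\label{visible}
Every connected component of $G$ contains a node with a positive mark.
\end{assumption}

\begin{assumption}\label{notwins}
No two nodes are twins.
\end{assumption}

A marked model that satisfies both is called \emph{reduced}. The reduced form of any marked model is reduced, so the assumptions only select one representative among models that cannot be told apart. Neither assumption involves the rates.

\subsection{Guarantees for one peeling step}

Fix finitely many reduced models, each with a non-zero real coefficient. Every term below comes from one of them, and $c_\tau$ denotes the coefficient of its model.

\begin{definition}
A family $\T$ of terms of depth $h$ is \emph{balanced} if there is a real polynomial $P$ on $\R^{1+h}$ such that
\begin{itemize}
\item[(B1)] $\sum_{\tau\in\T}c_\tau m_\tau(y)=0$ whenever $P(y)\ne0$;
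\item[(B2)] for each $\tau\in\T$, the polynomial $x\mapsto P(L_\tau(x))$ is not identically zero.
\end{itemize}
\end{definition}

Let $\Gamma\subset(0,\infty)$ be the group generated by all the numbers $\lambda_s$ and $e^{-b_{st}}$ in these models. Let $\mathcal R\subset\Gamma$ be the set of all values of the functions $\xi_s$ in \eqref{weights}. Let $\Sigma_j$ be the set of sums of at most $j$ elements of $\mathcal R$, with repetitions allowed, so that $\Sigma_0=\{0\}$.

The first lemma extracts from (B1) a relation that also involves the \emph{sum} of the conditional means of the nodes about to be removed. The second splits that sum into its summands. Both are proved in Appendix~\ref{proofs}.

\begin{lemma}\label{extract}
Let $\T$ and $P$ satisfy {\rm(B1)}, and let $\ell$, $T_\tau$ and $m$ come from a peeling step. Suppose that $P$ is not identically zero on the line $y+\R\ell$, and that $\mu>0$ does not belong to $\Sigma_{m-1}$. Then
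\begin{equation}\label{extracted}
\sum_{\tau\in\T}c_\tau\sum_I\ \sum_{x\in\N^{U_\tau\setminus I}}w_{U_\tau\setminus I}(x)\,
\mathbf 1\Big\{L_\tau(x)=y,\ \sum_{u\in I}\xi_u(x)=\mu\Big\}=0,
\end{equation}
where $I$ runs over the independent $m$-subsets of $T_\tau$, and $x$ is extended by zero on $I$.
\end{lemma}

\begin{lemma}\label{split}
For each $m\ge1$ there is a finite set $\Phi\subset(0,\infty)$, containing $1$, with the following property. Let $\zeta_1,\ldots,\zeta_m\in\Gamma$ satisfy $\zeta_i/\zeta_j\notin\Phi$ for all $i\ne j$. If
\[
\zeta_1+\cdots+\zeta_m=\eta_1+\cdots+\eta_k,\qquad k\le m,\quad \eta_1,\ldots,\eta_k\in\Gamma,
\]
then $k=m$ and $(\eta_j)$ is a rearrangement of $(\zeta_i)$.
\end{lemma}

\begin{proposition}\label{step}
If $\T$ is balanced and $\T'$ is obtained from it by a peeling step, then $\T'$ is balanced.
\end{proposition}

\begin{proof}
Let $P$ be a polynomial for $\T$. For $(y,y')\in\R^{1+h}\times\R^m$, define
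\[
P_1(y)=\sum_{j=0}^{\deg P}P(y+j\ell)^2,\qquad
P'(y,y')=P_1(y)\prod_{i\ne j}\prod_{f\in\Phi}(y'_j-y'_i-\log f).
\]
Note that $P_1(y)\ne0$ exactly when $P$ is not identically zero on $y+\R\ell$.

We check (B1). Suppose that $P'(y,y')\ne0$, and put $\zeta_i=e^{-y'_i}$. If some $\zeta_i\notin\Gamma$, then $m_{\tau'}(y,y')=0$ for all $\tau'\in\T'$. Otherwise, Lemma~\ref{split} applies. It shows that $\mu=\sum_i\zeta_i$ is not in $\Sigma_{m-1}$, so that \eqref{extracted} holds. It also shows that $\sum_{u\in I}\xi_u(x)=\mu$ if and only if $I$ has an ordering $v_1,\ldots,v_m$ with $\xi_{v_i}(x)=\zeta_i$ for all $i$. This ordering is unique, because the $\zeta_i$ are distinct. Hence the left-hand side of \eqref{extracted} is $\sum_{\tau'\in\T'}c_{\tau'}m_{\tau'}(y,y')$, and (B1) follows.

We check (B2) for the term $\tau'$ obtained from $\tau$ by appending $I=\{v_1,\ldots,v_m\}$. It suffices to treat each factor of $P'\circ L_{\tau'}$. All nodes of $I$ have column $\ell$, so
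\[
L_\tau(x,x_I)=L_\tau(x,0)+\Big(\sum_{u\in I}x_u\Big)\ell .
\]
If $P_1(L_\tau(x,0))$ vanished for all $x$, then $P\circ L_\tau$ would vanish identically, contrary to (B2) for $\T$. Each remaining factor has the form
\[
\text{constant}+\sum_{v\in U_\tau\setminus I}(b_{v_jv}-b_{v_iv})x_v,\qquad i\neq j.
\]
The nodes $v_i$ and $v_j$ have the same column, so they have the same mark and the same weights to all nodes removed earlier. Both have zero weight to every node of $I$. Since they are not twins, their weights differ at some $v\in U_\tau\setminus I$, and the factor is not constant.
\end{proof}

\subsection{Identifiability of the network}

We come to the main result.

\begin{theorem}\label{main}
Let $\M_1,\ldots,\M_k$ be pairwise non-isomorphic marked models satisfying Assumptions~\ref{visible} and~\ref{notwins}. Then the laws of their summaries are linearly independent. In particular, the summaries of two arbitrary marked models have the same law if and only if their reduced forms are isomorphic.
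\end{theorem}

\begin{proof}
Suppose that a non-trivial linear relation holds. Discard the models whose coefficient is zero, and absorb the normalizing constants into the other coefficients. The terms of depth zero then form a non-empty balanced family, with $P=1$.

As long as some term has $U_\tau\ne\emptyset$, some column is non-zero. Indeed, by Assumption~\ref{visible}, any node of $U_\tau$ is joined by a path to a node with a positive mark. If the path stays in $U_\tau$, its endpoint has a non-zero column. If not, the node just before its first exit from $U_\tau$ has a non-zero column. We can therefore keep peeling. The depth increases at each step and is bounded by the largest number of nodes. By Proposition~\ref{step}, we end with a non-empty balanced family $\T$, of depth $h$ say, in which $U_\tau=\emptyset$ for all $\tau$.

At every stage, the marks $a_{u_i}$ and the weights $b_{u_iu_j}$ of the removed nodes are the same in all terms of the family. This follows by induction, because the nodes appended in one step are mutually non-adjacent and have the same column $\ell$ in all terms.

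In the final family, $m_\tau$ is the indicator of the single point
\[
y_\tau=(a_0,-\log\lambda_{u_1},\ldots,-\log\lambda_{u_h}),
\]
and $P(y_\tau)\ne0$ by (B2). Fix $\tau\in\T$. By (B1),
\[
\sum_{\sigma\in\T:\ y_\sigma=y_\tau}c_\sigma=0 .
\]
If $y_\sigma=y_\tau$, then matching the two lists of nodes preserves rates, marks and weights, and the offsets agree. So $\sigma$ and $\tau$ come from isomorphic models, hence from the same one. The sum is therefore a positive multiple of $c_\tau\ne0$, which is a contradiction.

The last assertion follows because passing to the reduced form preserves the law of the summary.
\end{proof}

\begin{corollary}\label{ident}
For Poisson graphical models on finite graphs of unknown size, the following hold.
\begin{itemize}
\item[(i)] The law of $\sum_sX_s$ determines the graph, the rates and the weights, up to relabelling and to the merging of twins.
\item[(ii)] For non-empty $K\subset V$, the law of $\X_K$ determines the model on the components that meet $K$, up to relabelling and merging of twins outside $K$. On a connected graph, one node thus determines the whole model in this sense.
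\item[(iii)] The law of the summary under a finite mixture of marked models determines the reduced forms that occur and the total proportion of each.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take all marks equal to one. For (ii), give distinct positive marks to the nodes of $K$ and mark zero to the others; an isomorphism must then fix $K$. Part (iii) is the usual consequence of linear independence \citep{yakowitz}.
\end{proof}

Finiteness cannot be dropped in (iii), since the law of a non-isolated node is a countable mixture of Poisson laws.

\begin{corollary}\label{faithful}
Let $s,t\notin C$ be distinct nodes joined by a path that avoids $C$, and fix any $x_C$. The conditional laws of $X_t$ given $X_s=i$ and $\X_C=x_C$, for $i\in\N$, are linearly independent. In particular, every Poisson graphical model is faithful to its graph.
\end{corollary}

\begin{proof}
Let $H$ be the component of $t$ after deleting $C\cup\{s\}$. The $i$th conditional law is the law of $X_t$ in the model on $H$ with rates $\xi_v(x_C)e^{-ib_{sv}}$. As $H$ contains a neighbour of $s$, the sum of these rates is strictly decreasing in $i$. This sum is unchanged by relabelling and by merging twins, so the reduced forms are pairwise non-isomorphic, and Theorem~\ref{main} applies. Finally, if $C$ does not separate $A$ from $B$, some $s\in A$ and $t\in B$ are joined by a path avoiding $C$. Then $\X_A$ and $\X_B$ are dependent given $\X_C$.
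\end{proof}

\begin{remark}
Corollary~\ref{faithful} does not guarantee that a regression test sees the dependence. Take a triangle $s,t,u$ with unit rates, $b_{su}=b_{tu}=1$ and $b_{st}=b$. At $b=0$, the counts $X_s$ and $X_t$ are conditionally independent given $X_u$, with the same non-constant mean, so their covariance is positive. As $b\to\infty$, $\EE(X_sX_t)\to0$ while both means have positive limits. The covariance therefore vanishes for some $b>0$. At that value, the Poisson regression of $X_s$ on $X_t$, fitted with an intercept, has population slope zero although $(s,t)$ is an edge.
\end{remark}

\begin{remark}
The homogeneous case is already a new kind of graph invariant. Fix one $q\in(0,1)$, and take unit rates and weight $-\log q$ on every edge. Then
\[
n!\,Z\,\PP\Big(\sum_sX_s=n\Big)=\sum_{f:\{1,\ldots,n\}\to V}q^{\#\{i<j\,:\,(f(i),f(j))\in E\}} .
\]
By Corollary~\ref{ident}(i), this sequence determines $G$ up to isomorphism, since the rates in the reduced form are the sizes of the twin classes. The right-hand side counts weighted homomorphisms from the complete graph $K_n$. For general rates and weights, the corollary says that complete graphs suffice to distinguish finite twin-free weighted graphs with positive node weights, edge weights in $(0,1]$ and loops of weight one. The classical theorem for general weighted graphs uses homomorphisms from all graphs \citep{lovasz}, and \citet{shapira} show that complete graphs do not suffice among all graphons.
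\end{remark}

\section{On learning from a single count}\label{learning}

Identifiability leaves open how well the network can be estimated from independent copies of $S$. We look in turn at the local information, at consistency, and at the cost of reaching distant nodes.

\subsection{The Fisher information}

Fix a reduced marked model $\M$, and regard $(\theta_s)_{s\in V}$ and $(\theta_{st})_{(s,t)\in E}$ as its free parameters. Let $\mathcal A$ consist of the empty set, the single nodes and the edges. For $A\in\mathcal A$, let $\M^A$ have the weights and marks of $\M$, with
\[
\text{rates}\quad\lambda_v\exp\Big\{-\sum_{s\in A}b_{sv}\Big\},\quad v\in V,\qquad\text{and offset}\quad a_0+\sum_{s\in A}a_s .
\]

\begin{theorem}\label{fisher}
For a reduced marked model, the rank of the Fisher information matrix of $S$ is one less than the number of isomorphism classes among the models $\M^A$, $A\in\mathcal A$. In particular, the matrix is non-singular if $G$ is connected, has at least three nodes, and has edge weights that are linearly independent over $\mathbb Q$.
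\end{theorem}

\begin{proof}
Write $X^A=\prod_{s\in A}X_s$. The information matrix is the covariance matrix of the variables $\EE(X^A\mid S)$, $A\ne\emptyset$. Its rank is therefore one less than the dimension of the span of the functions
\[
g_A(y)=\EE\big(X^A\mathbf 1\{S=y\}\big),\qquad A\in\mathcal A .
\]
Let $w^A_V$ be the function \eqref{weights} for $\M^A$, and let $\mathbf 1_A$ be the indicator vector of $A$. Direct substitution gives
\[
w_V(x+\mathbf 1_A)\prod_{s\in A}(x_s+1)=w_V(\mathbf 1_A)\,w^A_V(x),
\]
a discrete form of the identity of \citet{zessin}. Hence $g_A$ is a positive multiple of the probability function of the summary of $\M^A$. Each $\M^A$ is reduced, so Theorem~\ref{main} gives the rank.

Under the conditions of the second assertion, an isomorphism from $\M^A$ to $\M^{A'}$ maps every edge to itself, because the weights are distinct. On a connected graph with at least three nodes, it is then the identity. Comparing rates gives $\sum_{s\in A}b_{sv}=\sum_{s\in A'}b_{sv}$ for all $v$. By rational independence, $A$ and $A'$ contain the same neighbours of every $v$, and so $A=A'$.
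\end{proof}

\subsection{Consistency of the graph estimator}

Let $S$ be either the total count or one node of a connected graph. Denote its probability function by $f_\M$, the empirical probability function of $n$ independent copies by $\hat f$, and the norm of $\ell^2(\N)$ by $\|\cdot\|$. Let $\mathcal C_k$ be the class of models of the chosen kind with
\[
\lambda_s\ge1/k,\qquad \sum_s\lambda_s\le k,\qquad b_{st}\in\{0\}\cup[1/k,k].
\]
These classes increase with $k$ and exhaust all such models. Each is closed under merging twins. Each has at most $k^2$ nodes, and so is a finite union of compact parameter sets.

Say that $\M$ \emph{fits} if $\|\hat f-f_\M\|\le n^{-1/3}$. Let $\hat k$ be the least $k$ for which some member of $\mathcal C_k$ fits, and let $\hat p$ be the least number of nodes of a fitting member of $\mathcal C_{\hat k}$. Let $\hat\M$ minimize $\|\hat f-f_\M\|$ over the members of $\mathcal C_{\hat k}$ with $\hat p$ nodes. If nothing fits, $\hat\M$ is arbitrary.

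\begin{theorem}\label{consistent}
Let the true model $\M^*$ be fixed and reduced. With probability tending to one, $\hat\M$ has the graph of $\M^*$ after a relabelling that preserves marks. Under a suitable such relabelling, its parameters converge in probability to those of $\M^*$. If the information matrix in Theorem~\ref{fisher} is non-singular, the error is $O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
On each graph, $f_\M$ is a continuously differentiable $\ell^2$-valued function of the parameters, by domination with products of Poisson weights. Let $p^*$ be the number of nodes of $\M^*$, let $k^*$ be the least $k$ with $\M^*\in\mathcal C_k$, and put $f^*=f_{\M^*}$.

By Theorem~\ref{main}, any model with $f_\M=f^*$ has reduced form isomorphic to $\M^*$. Hence no such model lies in $\mathcal C_k$ for $k<k^*$, and none has fewer than $p^*$ nodes. Those with exactly $p^*$ nodes are relabellings of $\M^*$. By compactness, $\|f_\M-f^*\|$ is bounded away from zero over $\mathcal C_{k^*-1}$ and over the members of $\mathcal C_{k^*}$ with fewer than $p^*$ nodes.

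Since $\EE\|\hat f-f^*\|^2\le1/n$, with probability tending to one we have $\hat k=k^*$, $\hat p=p^*$ and
\[
\|f_{\hat\M}-f^*\|\le2\|\hat f-f^*\|=O_p(n^{-1/2}).
\]
Compactness now forces $\hat\M$ to approach the finite set of relabellings of $\M^*$. Non-zero weights in $\mathcal C_{k^*}$ are at least $1/k^*$, so the graph is locally constant there. Finally, non-singularity of the information means that the differential of $\M\mapsto f_\M$ at $\M^*$ is injective. The parameter error is then locally at most a constant times $\|f_{\hat\M}-f^*\|$.
\end{proof}

\subsection{The cost of depth}

The estimator involves a search over graphs, and we make no claim of computational efficiency. Its convergence also cannot be uniform over networks.

\begin{proposition}\label{depth}
Let two connected models have the same nodes within distance $D$ of $t$, with the same rates and weights among these nodes. Suppose that, for each $j<D$, the rates of the nodes at distance $j$ from $t$ sum to at most $\Lambda$. Then any test between the two models based on $n$ copies of $X_t$ has error probabilities summing to at least $1-n(1-e^{-\Lambda})^D$.
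\end{proposition}

\begin{proof}
Let $Y_j$ be the vector of counts at distance $j$ from $t$. By the Markov property, $Y_D,Y_{D-1},\ldots,Y_0$ is a Markov chain, with the same transition kernels in both models. Given all the other counts, $Y_j=0$ with probability at least $e^{-\Lambda}$. So each kernel contracts total variation distance by a factor of at most $1-e^{-\Lambda}$. The two laws of $X_t$ are thus within $(1-e^{-\Lambda})^D$, and their $n$-fold products are within $n$ times this bound.
\end{proof}

\section{On the choice of the Poisson law}\label{choice}

One might suspect that Theorem~\ref{main} merely reflects the infinitely many probabilities that a count supplies. This section shows that, for the total count of a network of bounded size, finitely many are enough, and that in nearby models infinitely many are not.

\subsection{About truncation}\label{trunc}

\begin{theorem}\label{truncated}
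For every $p$ there is an integer $R_0(p)$ with the following property. Let $\M$ and $\M'$ be twin-free models with at most $p$ nodes, both truncated at $R\ge R_0(p)$. Let the interactions of $\M$ be non-positive, and those of $\M'$ be arbitrary real numbers. If the two total counts have the same law, then $\M$ and $\M'$ are isomorphic.
\end{theorem}

\begin{proof}
Put $z_n(\M)=\sum_{x:\sum_sx_s=n}w_V(x)$, with no truncation. This is a polynomial in the variables $\lambda_s$ and $e^{\theta_{st}}$. For each pair of node numbers not exceeding $p$, Hilbert's basis theorem shows that the ideal generated by all the differences $z_n(\M)-z_n(\M')$ is generated by finitely many of them. Choose $R_0(p)$ so that those with $n\le R_0(p)$ always suffice.

For $n\le R$, truncation removes no configuration of total $n$, so $z_n=\PP(S=n)/\PP(S=0)$. Equality of the two laws therefore gives $z_n(\M)=z_n(\M')$ for all $n$. Now $z_n(\M)\le(\sum_s\lambda_s)^n/n!\to0$. If $\M'$ had an interaction $\theta'_{st}>0$, we would have
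\[
z_{2n}(\M')\ge(\lambda'_s\lambda'_t)^n e^{\theta'_{st}n^2}/(n!)^2\to\infty .
\]
So $\M'$ also has non-positive interactions. The untruncated versions of the two models then have total counts with the same law, and Corollary~\ref{ident}(i) applies.
\end{proof}

The proof gives no explicit value of $R_0(p)$, but some growth with $p$ is necessary. The total count has $pR$ free probabilities, while the model on the complete graph has $p(p+1)/2$ parameters. By invariance of domain, $R_0(p)\ge(p+1)/2$.

\subsection{About other specifications with unbounded counts}

\noindent\textbf{Hard-core exclusion.} Suppose that edges are given infinite weight, so that adjacent counts cannot both be positive, and that all rates equal $\lambda$. The generating function of the total count is then proportional to $\sum_I(e^{\lambda z}-1)^{|I|}$, summed over independent sets. The five-cycle and the triangle with a pendant path of length two are both twin-free. Each has five independent sets of size one, five of size two, and none larger. Their total counts thus have the same law, although they have different laws at every finite weight.

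\medskip
\noindent\textbf{The Euler law.} Fix $q\in(0,1)$. In \eqref{weights}, replace $x!$ by $(q)_x=\prod_{i=1}^x(1-q^i)$, and take rates below one. This is a $q$-analogue of the Poisson model, to which it converges as $q\to1$ when the rates are multiplied by $1-q$. Let
\[
e_q(y)=\sum_{i\ge0}\frac{y^i}{(q)_i}=\prod_{i\ge0}(1-yq^i)^{-1}.
\]
Summing first over $j$ and then using the $q$-binomial theorem \citep[Section 1.3]{gasper} gives
\begin{equation}\label{pentagon}
e_q(yz)\sum_{i,j\ge0}\frac{y^iz^jq^{ij}}{(q)_i(q)_j}=e_q(y)\,e_q(z),\qquad 0\le y,z<1 .
\end{equation}
This is the identity behind the ``unlinking'' of quivers in \citet{ekholm}.

In a first model, join $t$ to two nodes $u,v$ of rates $y,z$, with weights $\beta_1\ne\beta_2$. In a second model, add an edge $(u,v)$ of weight $-\log q$, and a new node of rate $yz$ joined only to $t$, with weight $\beta_1+\beta_2$. Apply \eqref{pentagon} at $(ye^{-\beta_1x_t},ze^{-\beta_2x_t})$. It shows that $X_t$ has the same law in these two connected, twin-free and non-isomorphic models.

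Faithfulness fails as well. On the five-cycle $s,u,v,t,r$, take all weights equal to $-\log q$, and rates $y,z,yz$ at $u,v,r$. By \eqref{pentagon}, summing out $u,v,r$ leaves the factor $e_q(yq^{x_s})\,e_q(zq^{x_t})$. Hence $X_s$ and $X_t$ are independent.

\section{Conclusions}\label{conclusions}

We have shown that marginalizing a connected Poisson graphical model to one node, or any Poisson graphical model to its total count, loses only labels and the splitting of nodes into twins. The result holds at every parameter value, and in the stronger form of linear independence. For procedures such as PC-LPGM, it has two implications. Faithfulness need not be assumed in the untruncated model, although a regression slope may still miss an edge. And the misspecification of a regression fitted to a subset of the nodes is a complete record, up to twins, of the omitted nodes connected to it, although a costly one to read.

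Three questions remain open. We do not know the order of growth of $R_0(p)$. We do not know whether Theorem~\ref{truncated} holds when both models have positive interactions. Finally, the Euler example shows that an extension to other count families, such as the negative binomial, must use more than unbounded support.

\appendix
\section{Proofs}\label{proofs}

This appendix proves Lemmas~\ref{extract} and~\ref{split}. We begin with a classical separation property of entire functions of exponential type, whose short proof is included for completeness.

\begin{lemma}\label{separate}
Let $\delta>0$, and let $C_0,\ldots,C_k$ be entire functions with $|C_j(z)|=O(e^{\delta|z|})$. Let $\rho_0,\ldots,\rho_k$ be real numbers with $|\rho_j-\rho_0|>2\delta$ for $j\ge1$. If $\sum_je^{\rho_jz}C_j(z)\equiv0$, then $C_0\equiv0$.
\end{lemma}

\begin{proof}
Write $C_j(z)=\sum_nc_{jn}z^n$. The Borel transform $\hat C_j(\omega)=\sum_nn!\,c_{jn}\omega^{-n-1}$ converges for $|\omega|>\delta$, and equals the Laplace transform of $C_j$ for real $\omega>\delta$ \citep[Section 5.3]{boas}. Thus $\sum_j\hat C_j(\omega-\rho_j)=0$ for large real $\omega$. The complement of the closed discs $|\omega-\rho_j|\le\delta$ is connected, because their centres are real, so the identity holds throughout that complement.

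For small $\varepsilon>0$, the disc $|\omega-\rho_0|<\delta+\varepsilon$ misses the other discs. On the annulus $\delta<|\omega-\rho_0|<\delta+\varepsilon$, the function $\hat C_0(\omega-\rho_0)$ therefore agrees with a function holomorphic in the whole disc. Its Laurent series contains only negative powers, so all its coefficients vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{extract}]
\emph{Step 1: choice of constants.} Only finitely many elements of $\mathcal R$ exceed any given positive number. Suppose that a sequence of distinct points of $\Sigma_m$ converges. Write each as a sum of $m$ elements of the compact set $\mathcal R\cup\{0\}$, and pass to a subsequence along which every summand converges. Some summand is not eventually constant, so it tends to zero, and the limit lies in $\Sigma_{m-1}$. Since $\mu\notin\Sigma_{m-1}$, there is therefore $\delta>0$ such that
\begin{equation}\label{gap}
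|\rho-\mu|>2\delta\qquad\text{for all }\rho\in\Sigma_m\setminus\{\mu\}.
\end{equation}
Let $\beta$ be the smallest positive weight in the models, or $\beta=1$ if there is none. Let $\Lambda$ be the largest sum of the rates in one model. Choose an integer $N\ge1$ with
\begin{equation}\label{cutoff}
\Lambda e^{-\beta N/2}<\delta .
\end{equation}

\emph{Step 2: a generating function along the line.} When $L_\tau(x)\in y+\Z\ell$, define the integer $n(x)$ by $L_\tau(x)=y+n(x)\ell$. Applying $\varphi$ gives
\[
n(x)=\varphi(L_\tau(0)-y)+\sum_{v\in U_\tau}\varphi(\gamma_\tau(v))x_v .
\]
Choose an integer $n_0$ with $|\varphi(L_\tau(0)-y)|\le n_0$ for all $\tau\in\T$. Then
\begin{equation}\label{degree}
0\le n(x)+n_0\le2n_0+\sum_{v\in U_\tau}\varphi(\gamma_\tau(v))x_v .
\end{equation}
Consequently, the series
\[
F_\tau(z)=\sum_{x:\,L_\tau(x)\in y+\Z\ell}w_{U_\tau}(x)\,z^{n(x)+n_0}
\]
converges absolutely for all complex $z$. The coefficient of $z^{n+n_0}$ in $F=\sum_\tau c_\tau F_\tau$ is $\sum_\tau c_\tau m_\tau(y+n\ell)$. As $P$ has finitely many zeros on the line, (B1) shows that $F$ is a polynomial.

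\emph{Step 3: summing out the isolated large nodes.} Fix $\tau$, and write $U$, $T$ and $L$ without the subscript. Neighbours are taken within $U$. Call $v$ \emph{large} in a configuration if $x_v\ge N$. We classify configurations by the set $J$ of large nodes of $T$ that have no large neighbour. This set is independent, so $|J|\le m$.

For an independent set $J\subset T$, let $\mathcal X_J$ be the set of $x\in\N^{U\setminus J}$ such that $L(x)\in y+\Z\ell$, with $x$ extended by zero, and
\begin{itemize}
\item[(a)] no neighbour of a node of $J$ is large;
\item[(b)] every large node of $T\setminus J$ has a large neighbour in $U\setminus J$.
\end{itemize}
Because $J$ is independent and all its nodes have column $\ell$,
\[
w_U(x,x_J)=w_{U\setminus J}(x)\prod_{u\in J}\frac{\xi_u(x)^{x_u}}{x_u!},
\qquad
L(x,x_J)=L(x)+\Big(\sum_{u\in J}x_u\Big)\ell .
\]
A configuration $(x,x_J)$ contributes to $F_\tau$ and has class $J$ exactly when $x\in\mathcal X_J$ and $x_u\ge N$ for all $u\in J$. With $E_N(z)=\sum_{i<N}z^i/i!$, we obtain
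\begin{equation}\label{decomposition}
F_\tau(z)=\sum_J\sum_{x\in\mathcal X_J}w_{U\setminus J}(x)\,z^{n(x)+n_0}\prod_{u\in J}\Big(e^{z\xi_u(x)}-E_N(z\xi_u(x))\Big).
\end{equation}

\emph{Step 4: the other nodes contribute little growth.} Let $x\in\mathcal X_J$. By (b), each large $u\in T\setminus J$ can select an edge to a large neighbour $v$, and $b_{uv}x_ux_v\ge\beta Nx_u$. No edge is selected more than twice. Hence
\[
\sum_{\{u,v\}\subset U\setminus J}b_{uv}x_ux_v\ \ge\ \frac{\beta N}{2}\sum_{u\in T\setminus J,\ u\text{ large}}x_u .
\]
Choose $\kappa\in[0,1)$ such that $\varphi(\gamma)\le\kappa$ for all columns $\gamma\ne\ell$. By \eqref{degree}, for $r\ge1$,
\begin{equation}\label{growth}
\sum_{x\in\mathcal X_J}w_{U\setminus J}(x)\,r^{n(x)+n_0}\le
r^{2n_0}\prod_{v\in U\setminus T}e^{\lambda_vr^\kappa}
\prod_{u\in T\setminus J}\Big(E_N(\lambda_ur)+\exp\{\lambda_ue^{-\beta N/2}r\}\Big).
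\end{equation}
By the strict inequality \eqref{cutoff}, the right-hand side is $O(e^{\delta r})$, even after multiplication by any fixed polynomial in $r$.

\emph{Step 5: isolating one exponent.} By (a), the vector $(\xi_u(x))_{u\in J}$ takes finitely many values on $\mathcal X_J$. Expand the products in \eqref{decomposition}. A subset $J'\subset J$ contributes $e^{\rho z}$ times a polynomial, where
\[
\rho=\sum_{u\in J'}\xi_u(x)\in\Sigma_{|J'|}.
\]
Sum over $\tau$, collect equal exponents, and include the polynomial $-F$ in the coefficient of $e^{0\cdot z}$. This gives a finite relation
\[
\sum_{\rho\in\Sigma_m}e^{\rho z}C_\rho(z)\equiv0,
\]
in which every $C_\rho$ is entire and, by \eqref{growth}, is $O(e^{\delta|z|})$. Set $C_\mu=0$ if the exponent $\mu$ does not occur. By \eqref{gap} and Lemma~\ref{separate}, $C_\mu\equiv0$.

It remains to identify $C_\mu$. Since $\mu\notin\Sigma_{m-1}$, only $J'=J$ with $|J|=m$ can contribute. For such a $J$, we claim that (a) and (b) both follow from $\sum_{u\in J}\xi_u(x)=\mu$. If some $u\in J$ had a large neighbour, then $0<\xi_u(x)\le\Lambda e^{-\beta N}<\delta$. The point $\mu-\xi_u(x)\in\Sigma_{m-1}$ would then violate \eqref{gap}. This proves (a). By the maximality of $m$, every node of $T\setminus J$ has a neighbour in $J$. So none of them is large, and (b) holds vacuously. Therefore
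\[
C_\mu(z)=\sum_{\tau\in\T}c_\tau\sum_I\ \sum_{x\in\N^{U_\tau\setminus I}}w_{U_\tau\setminus I}(x)\,
\mathbf 1\Big\{L_\tau(x)\in y+\Z\ell,\ \sum_{u\in I}\xi_u(x)=\mu\Big\}\,z^{n(x)+n_0},
\]
with $I$ as in the statement. The coefficient of $z^{n_0}$ is the left-hand side of \eqref{extracted}, which thus vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{split}]
Consider the equations $\pm z_1\pm\cdots\pm z_n=1$, for all choices of signs and all $n\le2m-1$. Let $\Phi$ consist of $1$ and of all coordinates of their solutions in $\Gamma^n$ that have no vanishing subsum. By Theorem~\ref{unit}, $\Phi$ is finite.

Partition the summands of $\sum_i\zeta_i-\sum_j\eta_j=0$ into minimal non-empty blocks of sum zero. By positivity, each block contains at least one $\zeta$ and at least one $\eta$. Suppose that a block contained $\zeta_i$ and $\zeta_j$ with $i\ne j$. Dividing it by $\zeta_j$ would give a solution of one of the equations above, with no vanishing subsum, having $\zeta_i/\zeta_j$ as a coordinate. This is excluded by hypothesis.

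Each block thus contains exactly one $\zeta$, and there are $m$ blocks. As each contains an $\eta$ and $k\le m$, we have $k=m$, and every block is an equality $\zeta_i=\eta_j$.
\end{proof}

\end{document}
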